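# Combining Bounds on Treatment Effect Risk: An Exact Range and a Logarithmic Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional value at risk (CVaR) of individual treatment effects is the mean effect in the worst-affected fraction $\alpha$ of a population. It is bounded below by the CVaR of the conditional average effect and by the average conditional CVaR. We determine how much can be gained by combining these two approaches when outcomes are only assumed integrable.

First, we find the exact range of the risk given the law of the conditional average effect and the average conditional CVaRs of both arms at all levels. For Gaussian inputs, the maximum of the existing identifiable bounds is already optimal. For $\alpha\le1/2$, the best combination of the two original bounds understates the excess of the risk over the average effect by a worst-case factor of exactly $1+1/\alpha$.

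Second, we consider every valid bound that reduces each covariate stratum to one location–scale equivariant number and then aggregates arbitrarily. Each such bound is dominated by a nested CVaR. The best nested CVaR, even when chosen after seeing the distribution, has worst-case factor $(1+o(1))\log(1/\alpha)$ as $\alpha\to0$. With a fixed number $k$ of covariate blocks, the factor is $(1+o(1))\log^k(1/\alpha)/k!$.

## 1 Introduction and Motivation

A treatment that helps on average can harm part of the population. Kallus [2023] measures this risk by the CVaR of the individual treatment effect (ITE) and bounds it through the conditional average treatment effect (CATE). His bound sees only variation between covariate strata. Nussli and Roth [preprint] propose the average conditional CVaR, which sees only variation within strata. They show that neither bound dominates the other. In a linear Gaussian model they merge the two by a Pythagorean formula, and they ask how such a combination might be generalized.

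If the entire conditional outcome distributions are retained, the answer is known. The sharp lower bound comes from the conditionally co-monotonic coupling [Cambanis et al., 1976, Fan and Park, 2010], and Ji et al. [2023] develop inference for bounds of this kind. The appeal of the two simpler bounds is that they need only one regression function of the effect. We determine the price of this reduction, for two natural meanings of "combining".

The first meaning is to combine the *values* of the bounds, possibly at many levels. Theorem 1 gives the exact range of the risk under this information. It implies that no generally valid function of these values reproduces the Pythagorean formula.

The second meaning is to combine the *constructions*: summarize the effect within each stratum, then aggregate across strata. Theorem 2 shows that nested CVaRs dominate all such procedures with equivariant summaries. Theorem 3 is an analogue of the law of total variance for the CVaR. With a matching example, it gives the worst-case loss of the whole class, including its leading constant (Theorem 4).

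The closest work on the second question concerns dynamic risk measures. Xin and Shapiro [2012] prove that nested CVaRs are valid lower bounds. Iancu et al. [2015] study approximation factors on nonnegative costs for a composition that is fixed in advance. Here the composition may depend on the distribution, the summaries need not be convex or monotone, and the loss is measured relative to the mean. Pflug and Pichler [2016] decompose the CVaR exactly by letting the inner level depend on the stratum, and our proof of Theorem 3 starts from that idea. Hu and Wang [2026] show that only Jensen gaps obey an exact additive between–within decomposition.

Sections 1.1 and 1.2 fix the setting and the problem. Section 2 presents the results, Section 3 applies them to the linear Gaussian model, and Section 4 concludes. Longer proofs are in the Appendix.

### 1.1 Setting

A *model* is a joint law of a covariate vector $X$, of any finite dimension, and integrable potential outcomes $Y^{(0)},Y^{(1)}$. Under unconfoundedness and overlap, the data identify the law of $X$ and the conditional quantile functions $Q_j(\cdot\mid X)$ of $Y^{(j)}$. We write

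$$\delta=Y^{(1)}-Y^{(0)},\qquad \tau(X)=\mathbb E[\delta\mid X],\qquad \mu=\mathbb E\delta .$$

Large effects are harmful. The subscript of a CVaR always denotes the mass of the upper tail. For $t\in(0,1]$ and integrable $Z$ with quantile function $Q_Z$,

$$\mathrm{CVaR}_t(Z)=\inf_{\beta\in\mathbb R}\Big\{\beta+\frac{\mathbb E(Z-\beta)_+}{t}\Big\}=\frac1t\int_{1-t}^1Q_Z(u)\,du=\frac1t\max_{0\le h\le1,\ \mathbb Eh=t}\mathbb E[hZ]. \tag{1}$$

These representations are standard [Rockafellar and Uryasev, 2002, Acerbi and Tasche, 2002]. We call $h$ a *test of mass* $t$. The maximum is attained by a function of $Z$.

**Notation.** We write $z_\pm=\max(\pm z,0)$ and $X_{1:i}=(X_1,\dots,X_i)$. The variable $U$ is uniform on $(0,1)$ and independent of $X$. Throughout, $\alpha\in(0,1)$ and $L=\log(1/\alpha)$.

### 1.2 Problem Definition

The target is $\mathrm{CVaR}_\alpha(\delta)$. The bounds of Kallus and of Nussli and Roth are

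$$\psi_K=\mathrm{CVaR}_\alpha(\tau(X)),\qquad \psi_{NR}=\mathbb E\,\mathrm{CVaR}_\alpha(\delta\mid X).$$

The second is not identified. With $q_j(u)=\mathbb E\,Q_j(u\mid X)$, the identifiable lower bound that Nussli and Roth derive from it can be written as

$$\psi_{lb}=\frac1\alpha\max\Big\{\int_{1-\alpha}^1(q_1-q_0),\ \int_0^\alpha(q_1-q_0)\Big\}. \tag{2}$$

The known sharp lower bound is $\mathrm{CVaR}_\alpha(\delta^c)$, where $\delta^c=Q_1(U\mid X)-Q_0(U\mid X)$; see Appendix 5.1.

A bound $\psi$ is *valid* if $\psi\le \mathrm{CVaR}_\alpha(\delta)$ in every model on which it is defined. Since $\mu$ is trivially valid, we judge a bound by how much of the excess risk it detects. Its *loss factor* is the smallest $R\ge1$ such that

$$\mathrm{CVaR}_\alpha(\delta)-\mu\le R\,(\psi-\mu)\quad\text{in every model.}$$

## 2 Main Results

### 2.1 Combining the Values of the Bounds

Suppose that we know the three identifiable curves

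$$t\mapsto\mathrm{CVaR}_t(\tau(X)),\qquad t\mapsto\mathbb E\,\mathrm{CVaR}_t(Y^{(j)}\mid X),\quad j=0,1.$$

By (1), this amounts to knowing the law of $T=\tau(X)$ and, almost everywhere, the functions $q_0,q_1$. It determines $\psi_K$ and $\psi_{lb}$ at every level.

We call $(\mathrm{law}(T),q_0,q_1)$ the *profile* of the model. A triple is *admissible* if $T$ is integrable, $q_0$ and $q_1$ are nondecreasing and integrable, and $\mathbb ET=\int_0^1(q_1-q_0)$. Every model has an admissible profile.

**Theorem 1.** *Fix $\alpha\in(0,1)$ and an admissible profile. Put $D=q_1(U)-q_0(U)$ and*

$$\underline\psi=\min_{\beta\in\mathbb R}\Big\{\beta+\frac1\alpha\max\big(\mathbb E(T-\beta)_+,\ \mathbb E(D-\beta)_+\big)\Big\},$$

$$\overline\psi=\mathrm{CVaR}_\alpha(T)+\frac\Gamma\alpha,\qquad \Gamma=\int_0^1(2u-1)\big(q_0(u)+q_1(u)\big)\,du.$$

*As the model ranges over all models with this profile, the values of $\mathrm{CVaR}_\alpha(\delta)$ form an interval with endpoints $\underline\psi$ and $\overline\psi$, and $\underline\psi$ is attained. The same holds if only models with conditionally co-monotonic potential outcomes are allowed.*

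*Proof.* See Appendix 5.2. □

The last statement shows that the width of the interval persists when the coupling of the potential outcomes is known. The profile does not record in which strata the residual variation occurs, and this alone produces the full range.

**Remark 1.** By (1) and (2),

$$\underline\psi\ge\max\{\psi_K,\mathrm{CVaR}_\alpha(D)\}\ge\max\{\psi_K,\psi_{lb}\}.$$

The improvement can be strict. Take constant $X$, $\alpha\le1/3$, $q_0(u)=u$ and $q_1(u)=u+d(u)$. Here $d\ne0$ is 1-Lipschitz, vanishes outside $[1/3,2/3]$ and integrates to zero. Then $\psi_K=\psi_{lb}=0<\underline\psi$. In particular, although $\psi_{lb}$ is valid, co-monotonic outcomes do not always attain it, contrary to the attainment statement in Theorem 2 of Nussli and Roth.

Theorem 1 also gives the exact loss of the two original bounds, even if the unidentified $\psi_{NR}$ is supplied.

**Corollary 1.** *Let $\alpha\le1/2$. In every model,*

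$$\mathrm{CVaR}_\alpha(\delta)-\mu\le(\psi_K-\mu)+\frac{\psi_{NR}-\mu}{\alpha}.$$

*The loss factor of $\max\{\psi_K,\psi_{NR}\}$ is exactly $1+1/\alpha$. No valid bound computed from the curves $t\mapsto\mathrm{CVaR}_t(\tau(X))$ and $t\mapsto\mathbb E\,\mathrm{CVaR}_t(\delta\mid X)$ has a smaller loss factor.*

*Proof.* See Appendix 5.2. □

### 2.2 Combining the Constructions

Both $\psi_K$ and $\psi_{NR}$ reduce each conditional distribution to a number and then aggregate. We now study this scheme in general. We also allow the covariates to come in blocks, $X=(X_1,\dots,X_k)$, such as region, hospital and patient characteristics. The original setting is $k=1$.

**Definition 1.** A *summary* is a measurable real-valued functional $s$ of the law of an integrable random variable such that $s(cZ+d)=c\,s(Z)+d$ for all $c>0$ and $d\in\mathbb R$. Given summaries $s_1,\dots,s_k$, put

$$S_{k+1}=\delta,\qquad S_i=s_i(S_{i+1}\mid X_{1:i}),\quad i=k,\dots,1,$$

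where $s_i$ is applied to the conditional law. A *stagewise bound* is a quantity $\Psi(\mathrm{law}(S_1))$, where $\Psi$ is any map into $[-\infty,\infty)$. It is defined on the models in which all $S_i$ are integrable.

Means, quantiles, expectiles, trimmed means and CVaRs are all summaries. The choice $s_i=\mathrm{CVaR}_{a_i}$ and $\Psi=\mathrm{CVaR}_{a_0}$, with $a_i\in(0,1]$, gives the *nested CVaR* $N(a_0,\dots,a_k)$. It is valid when $a_0a_1\cdots a_k=\alpha$ (Appendix 5.1). The next result shows that no other stagewise bound does better.

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $k\ge1$. For every valid stagewise bound there are $a_0,\dots,a_k\in(0,1]$ with product $\alpha$ such that*

$$\Psi(\mathrm{law}(S_1))\le N(a_0,\dots,a_k)$$

*in every model on which the bound is defined.*

*Proof.* Equivariance gives $s_i(d)=d$ for constants $d$. Hence

$$\kappa_i=\inf\{\mathbb EZ_+ : s_i(Z)=1\}$$

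lies in $[0,1]$. Put $\kappa=\kappa_1\cdots\kappa_k$.

Fix a model and $\beta\in\mathbb R$. Take integrable $Z_1,\dots,Z_k$ with $s_i(Z_i)=1$, independent of each other and of $S_1$. Define

$$S'_1=S_1,\qquad S'_{i+1}=\min(S'_i,\beta)+(S'_i-\beta)_+Z_i .$$

These variables are integrable. Consider the model with covariate blocks $X'=(S_1,Z_1,\dots,Z_{k-1})$ and outcomes $Y^{(0)}=0$, $Y^{(1)}=S'_{k+1}$. By equivariance, $s_i(S'_{i+1}\mid X'_{1:i})=S'_i$. The stagewise bound therefore has the same value in both models.

Moreover, $(S'_{i+1}-\beta)_+=(S'_i-\beta)_+(Z_i)_+$. Validity in the new model and (1) give

$$\Psi(\mathrm{law}(S_1))\le\beta+\frac1\alpha\,\mathbb E(S_1-\beta)_+\prod_{i=1}^k\mathbb E(Z_i)_+ .$$

Taking infima over the $Z_i$ and over $\beta$,

$$\Psi(\mathrm{law}(S_1))\le\inf_\beta\Big\{\beta+\frac\kappa\alpha\,\mathbb E(S_1-\beta)_+\Big\}. \tag{3}$$

If $\kappa<\alpha$, the right-hand side is $-\infty$ and any choice of levels works. Otherwise it equals $\mathrm{CVaR}_{\alpha/\kappa}(S_1)$, and every $\kappa_i$ is positive.

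If $s_i(Z)>\beta$, then $(Z-\beta)/(s_i(Z)-\beta)$ has summary 1, so

$$s_i(Z)\le\beta+\mathbb E(Z-\beta)_+/\kappa_i .$$

This inequality is trivial if $s_i(Z)\le\beta$. Thus $s_i\le\mathrm{CVaR}_{\kappa_i}$. By monotonicity of the CVaR and backward induction on $i$, the right-hand side of (3) is at most $N(\alpha/\kappa,\kappa_1,\dots,\kappa_k)$. □

Consequently, the best stagewise bound for a given model is

$$B_k(\alpha)=\sup_{a_0a_1\cdots a_k=\alpha}N(a_0,\dots,a_k).$$

This bound is valid. It dominates both $\psi_K$ and $\psi_{NR}$ when $k=1$, since $\psi_K=N(\alpha,1)$ and $\psi_{NR}=N(1,\alpha)$.

### 2.3 The Logarithmic Barrier

For $b\in[\alpha,1]$, write

$$G_b=\mathrm{CVaR}_b(\delta\mid X),\qquad \psi(b)=\mathrm{CVaR}_{\alpha/b}(G_b).$$

The curve $\psi(b)$ runs from $\psi(\alpha)=\psi_{NR}$ to $\psi(1)=\psi_K$. By Corollary 1, its two endpoints can miss almost all of the excess risk. The following inequality shows that the interior of the curve accounts for what they miss.

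**Theorem 3.** *In every model and for every $\alpha\in(0,1)$,*

$$\mathrm{CVaR}_\alpha(\delta)-\mu\le(\psi_K-\mu)+\frac{\psi_{NR}-\mu}{1-\alpha}+\int_\alpha^1\big(\psi(b)-\mu\big)\frac{db}b. \tag{4}$$

*Proof.* By translation we may assume $\mu=0$. Write $\tau=\tau(X)$, and put $e_b=\mathrm{CVaR}_b(\delta\mid X)-\tau$ for $b\in(0,1]$. By (1), $e_b$ is nonnegative and nonincreasing in $b$. The function $b\mapsto be_b$, extended by zero at $b=0$, is concave and vanishes at $b=1$.

Let $h$ be an optimal test of mass $\alpha$ for $\delta$, and let $w=\mathbb E[h\mid X]$. Then $0\le w\le1$ and $\mathbb Ew=\alpha$. Applying (1) conditionally on $X$ gives

$$\alpha\,\mathrm{CVaR}_\alpha(\delta)\le\mathbb E[w\tau]+\mathbb E[we_w]. \tag{5}$$

We claim that

$$we_w\le\frac{\alpha}{1-\alpha}\,e_\alpha+\int_\alpha^1\mathbb 1_{w>b}\,e_b\,db. \tag{6}$$

For $w\ge\alpha$, this follows from $we_w=\alpha e_w+(w-\alpha)e_w$ and monotonicity. For $w<\alpha$, concavity on $[w,1]$ gives $\alpha e_\alpha\ge\frac{1-\alpha}{1-w}\,we_w\ge(1-\alpha)\,we_w$.

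Fix $b\in(\alpha,1)$. Markov's inequality gives $\mathbb P(w>b)\le\alpha/b$, so

$$\theta_b=\frac{1-\alpha/b}{\mathbb P(w\le b)}\in[0,1].$$

The variable $f_b=1-\theta_b+\theta_b\mathbb 1_{w>b}$ is a test of mass $\alpha/b$, and $f_b\ge\mathbb 1_{w>b}$. Since $e_b\ge0$ and $\mathbb E\tau=0$,

$$\mathbb E[\mathbb 1_{w>b}\,e_b]\le\mathbb E[f_bG_b]-\mathbb E[f_b\tau]\le\frac\alpha b\,\psi(b)-\theta_b\,\mathbb E[\mathbb 1_{w>b}\,\tau]. \tag{7}$$

Define $\chi(v)=v-\int_\alpha^1\theta_b\mathbb 1_{v>b}\,db$. Combining (5)–(7) with $\mathbb Ee_\alpha=\psi_{NR}$ yields

$$\alpha\,\mathrm{CVaR}_\alpha(\delta)\le\mathbb E[\chi(w)\tau]+\frac{\alpha}{1-\alpha}\,\psi_{NR}+\alpha\int_\alpha^1\psi(b)\frac{db}b.$$

The function $\chi$ is nondecreasing and 1-Lipschitz. Hence $f=\chi(w)-\mathbb E\chi(w)+\alpha$ satisfies

$$0\le\mathbb E[\chi(0)-\chi(w)+w]\le f\le\mathbb E[\chi(1)-\chi(w)+w]\le1.$$

So $f$ is a test of mass $\alpha$, and $\mathbb E[\chi(w)\tau]=\mathbb E[f\tau]\le\alpha\psi_K$. □

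The weights in (4) add up to $L+1+1/(1-\alpha)$. The next theorem shows that this total is asymptotically optimal.

**Theorem 4.** *Let $R_k(\alpha)$ be the loss factor of $B_k(\alpha)$ over all models with $k$ covariate blocks. For every fixed $k\ge1$,*

$$R_k(\alpha)=(1+o(1))\,\frac{L^k}{k!}\qquad\text{as }\alpha\to0.$$

*For $k=1$ and $\alpha\le e^{-4}$,*

$$L-2\log L-1\le R_1(\alpha)\le L+3.$$

*The lower bounds hold already over models in which $Y^{(0)}=0$ and $\delta$ takes three values.*

*Proof.* See Appendix 5.2. □

Theorems 2 and 4 together give the barrier. For every small $\alpha$ there is a single model in which no valid stagewise bound detects more than a fraction $(1+o(1))\,k!/L^k$ of the excess risk. In that model the law of $\delta$ is point identified.

**Remark 2.** Like $\psi_{NR}$, the bound $B_k(\alpha)$ is not identified in general. It becomes identified, and remains valid, when $\delta$ is replaced by $\delta^c$. Theorem 4 then gives its worst-case loss relative to the sharp bound $\mathrm{CVaR}_\alpha(\delta^c)$. Indeed, the upper bound applies to any effect variable, and $(X,\delta)$ and $(X,\delta^c)$ have the same law in the extremal models.

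## 3 Application

We return to the linear Gaussian model of Nussli and Roth. In it, $\tau(X)\sim\mathcal N(\mu,\nu^2)$, and $Y^{(j)}$ is conditionally Gaussian with constant standard deviation $\sigma_j$. Put $\sigma=|\sigma_1-\sigma_0|$ and assume $\nu,\sigma>0$. Let $c(t)=\phi(\Phi^{-1}(t))/t$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. Their combined bound is

$$\mathrm{Comb}=\mu+c(\alpha)\sqrt{\nu^2+\sigma^2},$$

which equals $\mathrm{CVaR}_\alpha(\delta^c)$ in this model.

**Combining values gains nothing.** Here $D\sim\mathcal N(\mu,\sigma^2)$. For a Gaussian variable $Z$ with fixed mean, $\mathbb E(Z-\beta)_+$ increases with the variance. Theorem 1 therefore gives

$$\underline\psi=\mu+c(\alpha)\max(\nu,\sigma)=\max\{\psi_K,\psi_{lb}\}<\mathrm{Comb}.$$

So there is a model that has the same values of $\psi_K$ and $\psi_{lb}$ as the Gaussian one at every level, and whose true risk at level $\alpha$ is their maximum. No generally valid function of the profile can return $\mathrm{Comb}$.

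**Combining constructions recovers the formula asymptotically.** For the effect $\delta^c$,

$$\psi(b)=\mu+\nu\,c(\alpha/b)+\sigma\,c(b).$$

Choose $b=\alpha^{\sigma^2/(\nu^2+\sigma^2)}$ and use $c(t)\sim\sqrt{2\log(1/t)}$ as $t\to0$. This gives

$$\frac{B_1(\alpha)-\mu}{\mathrm{Comb}-\mu}\longrightarrow1\qquad\text{as }\alpha\to0.$$

For example, let $\alpha=0.01$ and $\nu=\sigma=1$. The excess over $\mu$ is about $2.67$ for the maximum of the existing bounds, $3.51$ for $\psi(0.1)$, and $3.77$ for $\mathrm{Comb}$.

## 4 Conclusion

The two ways of combining between-stratum and within-stratum risk have very different limits. For $\alpha\le1/2$, post-processing the two original bounds cannot reduce the loss factor below $1+1/\alpha$. Splitting the tail mass between an inner and an outer CVaR reduces it to $(1+o(1))\log(1/\alpha)$. No other use of one equivariant summary per stratum does better.

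A practitioner who has only the profile should report $\underline\psi$. If conditional CVaRs are available stratum by stratum, it is worth optimizing over the split. A loss factor that stays bounded as $\alpha\to0$ requires going beyond both classes, for instance to the sharp bound.

All results here concern population quantities. Whether the simpler bounds compensate for their loss by being easier to estimate is a question we have not addressed.

## 5 Appendix

### 5.1 External Theorems

We use two known results and recall their short proofs.

**Theorem A** (Cambanis et al. [1976], applied conditionally; see also Fan and Park [2010]). *In every model and for every $\beta$, we have $\mathbb E(\delta-\beta)_+\ge\mathbb E(\delta^c-\beta)_+$.*

Write $F_j$ for the conditional distribution functions. Then

$$\mathbb E[(\delta-\beta)_+\mid X]=\int\mathbb P\big(Y^{(0)}\le y-\beta,\ Y^{(1)}>y\mid X\big)\,dy .$$

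The integrand is at least $\big(F_0(y-\beta\mid X)-F_1(y\mid X)\big)_+$, with equality under the co-monotonic coupling.

**Theorem B** (Xin and Shapiro [2012], Proposition 4.2). *If $a_0,\dots,a_k\in(0,1]$ have product $\alpha$, then $N(a_0,\dots,a_k)\le\mathrm{CVaR}_\alpha(\delta)$.*

Multiply the optimal conditional tests of the $k+1$ stages. The product $h$ is a test of mass $\alpha$ with $\mathbb E[h\delta]=\alpha N(a_0,\dots,a_k)$.

### 5.2 Omitted Proofs

**Proof of Theorem 1**

*Step 1: the lower bound is valid.* Jensen's inequality gives $\mathbb E(\delta-\beta)_+\ge\mathbb E(T-\beta)_+$. Since $\mathbb E[\delta^c\mid U]=D$, Theorem A and Jensen's inequality also give $\mathbb E(\delta-\beta)_+\ge\mathbb E(D-\beta)_+$. By (1), $\mathrm{CVaR}_\alpha(\delta)\ge\underline\psi$.

*Step 2: an extremal effect.* We seek a function of independent $T$ and $D$ whose two conditional means are $T$ and $D$. Gutmann et al. [1991] study the existence of $[0,1]$-valued functions with this property. Here we need one with the smallest expected excess over a threshold.

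The objective defining $\underline\psi$ is continuous and tends to infinity as $|\beta|\to\infty$. Fix a minimizer $\beta$ and put

$$m_\pm=\max\{\mathbb E(T-\beta)_\pm,\ \mathbb E(D-\beta)_\pm\}.$$

Because $\mathbb ET=\mathbb ED$, the nonnegative numbers

$$c_T=m_\pm-\mathbb E(T-\beta)_\pm,\qquad c_D=m_\pm-\mathbb E(D-\beta)_\pm$$

do not depend on the choice of sign. Take $X=T$, independent of $U$, and define

$$W_\pm=\frac{(T-\beta)_\pm+c_T}{m_\pm},\qquad V_\pm=(D-\beta)_\pm+c_D,$$

with $W_\pm=1$ if $m_\pm=0$. These variables are nonnegative. In all cases $\mathbb EW_\pm=1$, $\mathbb EV_\pm=m_\pm$ and $m_\pm W_\pm=(T-\beta)_\pm+c_T$ almost surely. Set

$$\delta=\beta+W_+V_+-W_-V_-. \tag{8}$$

Then $\mathbb E[\delta\mid X]=\beta+m_+W_+-m_-W_-=T$. Also $\mathbb E(\delta-\beta)_+\le\mathbb E[W_+V_+]=m_+$. Hence

$$\mathrm{CVaR}_\alpha(\delta)\le\beta+m_+/\alpha=\underline\psi .$$

*Step 3: potential outcomes for this effect.* We first split $q_j=f_j+g_j$ into nondecreasing integrable functions with

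$$f_1-f_0=(q_1-q_0-\beta)_+,\qquad g_1-g_0=\beta-(q_1-q_0-\beta)_-. \tag{9}$$

Let $z=q_0+q_1$. Each increment of $q_j$ lies between zero and the corresponding increment of $z$. So $q_j=\gamma_j\circ z$ for nondecreasing 1-Lipschitz functions $\gamma_j$ on $\mathbb R$, a standard representation of co-monotonic functions [Denneberg, 1994].

The function $d=\gamma_1-\gamma_0-\beta$ is Lipschitz, and $(d_+)'=\mathbb 1_{d>0}\,d'$ almost everywhere. Put

$$f_j(u)=j\,d(0)_++\int_0^{z(u)}\mathbb 1_{d(y)>0}\,\gamma_j'(y)\,dy,\qquad g_j=q_j-f_j.$$

Both are nondecreasing 1-Lipschitz functions of $z$, so they are nondecreasing and integrable. They satisfy (9).

Now define

$$Y^{(j)}=W_+f_j(U)+W_-g_j(U)+j\big\{\beta(1-W_-)+c_D(W_+-W_-)\big\}.$$

By (9), the difference of these outcomes is (8). Given $X$, both are nondecreasing functions of $U$. They are therefore conditionally co-monotonic, and these functions agree almost everywhere with their conditional quantile functions. Since $\mathbb EW_\pm=1$, averaging over $X$ gives $f_j+g_j=q_j$. The model has the required profile, and by Steps 1 and 2 it attains $\underline\psi$.

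*Step 4: the upper bound is valid.* In any model with the given profile, let $\epsilon_j=Y^{(j)}-\mathbb E[Y^{(j)}\mid X]$, and let $\epsilon_j'$ be a conditionally independent copy. Jensen's inequality and the quantile formula for the Gini mean difference give

$$\mathbb E(\epsilon_j)_\pm=\tfrac12\mathbb E|\epsilon_j|\le\tfrac12\mathbb E|\epsilon_j-\epsilon'_j|=\int_0^1(2u-1)\,q_j(u)\,du=:\Gamma_j.$$

For every $\beta$,

$$(\delta-\beta)_+\le(T-\beta)_++(\epsilon_1)_++(\epsilon_0)_- .$$

Since $\Gamma=\Gamma_0+\Gamma_1$, formula (1) gives $\mathrm{CVaR}_\alpha(\delta)\le\overline\psi$. This step parallels the conditional standard deviation bound of Kallus [2023].

*Step 5: the upper bound is sharp.* We concentrate all residual variation in rare strata. Let $T,J,V,U$ be independent, with $V$ standard normal and

$$\mathbb P(J=0)=\mathbb P(J=1)=\eta,\qquad \mathbb P(J=2)=1-2\eta .$$

Put $X=(T,J,V)$, $H_j(v)=\mathbb P(q_j(U)>v)$ and $\mu_j=\int_0^1q_j$. Define

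$$\xi_j=\frac{\mathbb 1_{q_j(U)>V}-H_j(V)}{\phi(V)},\qquad Y^{(j)}=\mu_0+jT+\frac{\mathbb 1_{J=j}}\eta\,\xi_j.$$

Direct integration gives

$$\mathbb E[\xi_j\mid X]=0,\qquad \mathbb E[\xi_j\mid U]=q_j(U)-\mu_j,\qquad \mathbb E(\xi_j)_\pm=\int H_j(1-H_j)=\Gamma_j.$$

The outcomes are integrable and, given $X$, nondecreasing in $U$. The model is thus conditionally co-monotonic and has the required profile.

Let $E=\{J=1,\xi_1>0\}\cup\{J=0,\xi_0<0\}$, and put $p=\mathbb P(E)\le2\eta$. Then $\alpha'=(\alpha-p)/(1-2\eta)$ tends to $\alpha$ as $\eta\to0$. For small $\eta$, let $h'(T)$ be an optimal test of mass $\alpha'$ for $T$. The variable $h=\mathbb 1_E+\mathbb 1_{J=2}\,h'(T)$ is a test of mass $\alpha$, and

$$\mathbb E[h\delta]=p\mu+\Gamma+(1-2\eta)\,\alpha'\,\mathrm{CVaR}_{\alpha'}(T)\longrightarrow\alpha\overline\psi.$$

*Step 6: intermediate values.* Mix two models with the same profile and append the mixture label to $X$. This preserves the profile and conditional co-monotonicity. The CVaR is continuous in the mixing weight, because by (1) it is Lipschitz in the 1-Wasserstein distance. The attainable values therefore form an interval. □

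**Proof of Corollary 1**

Apply Theorem 1 to the model with outcomes $(0,\delta)$. Then $q_0=0$. The function

$$\Lambda(t)=\int_{1-t}^1(q_1-\mu)$$

is concave and nonnegative. It satisfies $\Lambda(\alpha)=\alpha(\psi_{NR}-\mu)$ and, by Fubini's theorem, $\Gamma=2\int_0^1\Lambda$.

A supporting line of $\Lambda$ at $\alpha$ is nonnegative at $0$, so its slope is at most $\Lambda(\alpha)/\alpha$. Its integral over $[0,1]$ is its value at $1/2\ge\alpha$, which is therefore at most $\Lambda(\alpha)/(2\alpha)$. Thus $\Gamma\le\psi_{NR}-\mu$. This proves the stated inequality and shows that the loss factor of the maximum is at most $1+1/\alpha$.

For the converse, let $q_0=0$, and let $T$ and $q_1(U)$ both be Bernoulli$(1-\varepsilon)$ with $0<\varepsilon<1/2$. In any model with this profile, $Y^{(0)}$ is a mean-zero function of $X$, because its average conditional quantile function is identically zero. Hence

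$$\mathbb E\,\mathrm{CVaR}_t(\delta\mid X)=\frac1t\int_{1-t}^1q_1 ,$$

so all these models share the two curves in the statement. Theorem 1 gives

$$\underline\psi-\mu=\varepsilon,\qquad \overline\psi-\mu=\varepsilon+\frac{\varepsilon(1-\varepsilon)}\alpha.$$

A valid bound based on the two curves is at most $\underline\psi$ on all these models. Its loss factor is therefore at least $1+(1-\varepsilon)/\alpha$. Let $\varepsilon\to0$. □

**Proof of Theorem 4**

Throughout, $\alpha\le1/2$. Every nested CVaR is at least $\mu$.

*Upper bound.* For $k=1$, each of $\psi_K$, $\psi_{NR}$ and $\psi(b)$ is at most $B_1(\alpha)$. So (4) gives $R_1(\alpha)\le L+3$.

For general $k$, define polynomials by

$$P_0=1,\qquad P_k(x)=2P_{k-1}(x)+4+\int_0^xP_{k-1}(y)\,dy.$$

Then $P_k\ge1$ on $[0,\infty)$, and $P_k$ has leading term $x^k/k!$. We prove $R_k(\alpha)\le P_k(L)$ for all $\alpha\le1/2$ by induction on $k$. The case $k=0$ is trivial, with $B_0(\alpha)=\mathrm{CVaR}_\alpha(\delta)$.

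Let $k\ge1$, assume $\mu=0$, and write $B=B_k(\alpha)$. For $b\in[2\alpha,1]$, apply the induction hypothesis to the effect $G_b$, the blocks $X_1,\dots,X_{k-1}$ and the level $\alpha/b\le1/2$. Any nested CVaR of $G_b$ whose levels multiply to $\alpha/b$ is a nested CVaR of $\delta$ whose levels multiply to $\alpha$. Since $\mathbb EG_b\ge0$ and $P_{k-1}\ge1$,

$$\psi(b)\le\mathbb EG_b+P_{k-1}\big(\log(b/\alpha)\big)\,(B-\mathbb EG_b)\le P_{k-1}\big(\log(b/\alpha)\big)\,B.$$

In particular, $\psi_K\le P_{k-1}(L)B$. We also have $\psi_{NR}=N(1,\dots,1,\alpha)\le B$.

For $b\in[\alpha,2\alpha]$, the outer level satisfies $\alpha/b\ge1/2\ge\alpha$. Recall that $G_b=\tau+e_b$ with $0\le e_b\le e_\alpha$. Subadditivity gives

$$\psi(b)\le\mathrm{CVaR}_{\alpha/b}(\tau)+2\,\mathbb Ee_b\le\psi_K+2\psi_{NR}.$$

Insert these estimates into (4), using $1/(1-\alpha)\le2$ and $\log2<1$. This yields

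$$\mathrm{CVaR}_\alpha(\delta)\le2\psi_K+4\psi_{NR}+B\int_0^LP_{k-1}(y)\,dy\le P_k(L)\,B.$$

*Lower bound.* We place the harmed units under a hyperbola, so that each choice of levels detects only one scale. The mechanism is the familiar logarithmic gap between weak and strong $L^1$ norms.

Put

$$\eta=\frac1{L+1},\qquad C=(k/\eta)^k-1,\qquad r=\alpha CL.$$

For small $\alpha$ we have $r<1$. Let $I\sim\mathrm{Bernoulli}(\alpha)$ and let $U_0,\dots,U_k$ be uniform on $(0,1)$, all independent. Take $X_1=(I,U_0)$ and $X_i=U_{i-1}$ for $2\le i\le k$. Set $Y^{(0)}=0$ and

$$\delta=Y^{(1)}=\begin{cases}0,&I=0,\\ 1,&I=1,\ U_0U_1\cdots U_k\le r,\\ -C,&I=1,\ U_0U_1\cdots U_k>r.\end{cases}$$

Since $-\log(U_0\cdots U_k)$ has a Gamma distribution with shape $k+1$,

$$\pi:=\mathbb P(U_0\cdots U_k\le r)=r\sum_{i=0}^k\frac{\log^i(1/r)}{i!}.$$

We have $\mathbb P(\delta=1)=\alpha\pi\le\alpha$ and $\mathbb P(\delta\ge0)\ge1-\alpha\ge\alpha$. Therefore $\mathrm{CVaR}_\alpha(\delta)=\pi$.

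Further, $\mu=\alpha(\pi-C(1-\pi))$ lies in $[-\alpha C,0]$ whenever $\pi\le C/(1+C)$. This condition holds for small $\alpha$, because $\pi\to0$.

Now fix levels $a_0,\dots,a_k$ with product $\alpha$, and put $b=a_1\cdots a_k$. The effect is nonincreasing in each $U_i$. So, for $i=k,\dots,1$, the conditional CVaR at level $a_i$ simply averages over $U_i\in(0,a_i)$, and the result is again nonincreasing in the remaining uniforms. Consequently,

$$S_1=I\big\{1-(1+C)\,\mathbb P(U_0\,b\,\Pi>r\mid U_0)\big\},$$

where $\Pi$ is a product of $k$ independent uniforms, independent of $U_0$.

If every factor of $\Pi$ exceeds $1-\eta/k$, then $\Pi>1-\eta$. Hence

$$\mathbb P(\Pi>1-\eta)\ge(\eta/k)^k=\frac1{1+C}.$$

It follows that $S_1\le0$ unless $I=1$ and $U_0<r/(b(1-\eta))$. Since $S_1\le1$, taking $\beta=0$ in (1) gives

$$N(a_0,\dots,a_k)\le\frac{\mathbb E(S_1)_+}{a_0}\le\frac{\alpha r}{a_0b(1-\eta)}=r\Big(1+\frac1L\Big).$$

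This estimate is uniform in the levels. As $-\mu\le\alpha C=r/L$, we obtain $B_k(\alpha)-\mu\le r(1+2/L)$, while $\mathrm{CVaR}_\alpha(\delta)-\mu\ge\pi$. Thus

$$R_k(\alpha)\ge\frac1{1+2/L}\sum_{i=0}^k\frac{\log^i(1/r)}{i!}. \tag{10}$$

For fixed $k$ we have $\log(1/r)=L-O(\log L)$, so the right-hand side is $(1-o(1))L^k/k!$.

Finally, let $k=1$ and $L\ge4$. Then $C=L$ and $r=L^2e^{-L}<0.3$. Hence $\pi=r(1+\log(1/r))<0.7<C/(1+C)$, and (10) applies. It gives

$$R_1(\alpha)\ge(1+L-2\log L)\Big(1-\frac2L\Big)\ge L-2\log L-1. \qquad\square$$

## References

C. Acerbi and D. Tasche. On the coherence of expected shortfall. *Journal of Banking and Finance*, 26, 2002.

S. Cambanis, G. Simons, and W. Stout. Inequalities for $Ek(X,Y)$ when the marginals are fixed. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 36, 1976.

D. Denneberg. *Non-Additive Measure and Integral*. Kluwer, 1994.

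Y. Fan and S. S. Park. Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory*, 26, 2010.

S. Gutmann, J. H. B. Kemperman, J. A. Reeds, and L. A. Shepp. Existence of probability measures with given marginals. *Annals of Probability*, 19(4):1781–1797, 1991.

L. Hu and R. Wang. Jensen gaps and the decomposition principle. arXiv:2610.33786, 2026.

D. A. Iancu, M. Petrik, and D. Subramanian. Tight approximations of dynamic risk measures. *Mathematics of Operations Research*, 40:655–682, 2015.

W. Ji, L. Lei, and A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, 2023.

N. Kallus. Treatment effect risk: Bounds and inference. *Management Science*, 69, 2023.

E. Nussli and V. Roth. Treatment effect risk: Bounds and inference. Preprint, ETH Zürich.

G. Ch. Pflug and A. Pichler. Time-consistent decisions and temporal decomposition of coherent risk functionals. *Mathematics of Operations Research*, 41, 2016.

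R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26, 2002.

L. Xin and A. Shapiro. Bounds for nested law invariant coherent risk measures. *Operations Research Letters*, 40(6):431–435, 2012.
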